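# The Exact Minimax Rate for Estimating a Nonsymmetric Dependence Measure When the Joint Density Is Smooth but May Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract:** The unilateral dependence measure $o(X,Y)$ is the information energy that $X$ gains by conditioning on $Y$. We determine how accurately it can be estimated from $n$ independent observations of $X\in[0,1]^p$ and $Y\in[0,1]^q$. The joint density lies in a sufficiently large Hölder ball, with smoothness $\alpha$ in $x$ and $\beta$ in $y$, and it need not be bounded below. For all $\alpha,\beta>0$, the minimax root mean squared error has the order
$$n^{-1/2}+\left(n^{-\frac{\beta}{\beta+q}}(\ln n)^{-\frac{\beta+2q}{\beta+q}}\right)^{\frac{\alpha}{\alpha+p}}.$$
The parametric rate is therefore attainable exactly when $(1+p/\alpha)(1+q/\beta)\le 2$. For two scalar variables with common smoothness $s$, this means $s\ge1+\sqrt2$. Throughout the parametric range our estimator is asymptotically normal. When $\alpha=\beta$ is unknown but lies in a known compact interval, a version of the estimator attains the optimal rate in probability.

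**Keywords:** statistical inference, information energy, nonsymmetric dependence measure, minimax rate, polynomial approximation.

## 1 Introduction

Many learning procedures rest on a dependence measure computed from data. To know whether a computed value can be trusted, we need a bound on its error. To know whether a better algorithm is worth seeking, we need the smallest error that any algorithm can guarantee.

We study these questions for a measure built from Onicescu's information energy $IE(X)=\int f_X^2$ [18]. If $(X,Y)$ has density $f$ and $Y$ has density $g$, it is
$$o(X,Y)=IE(X|Y)-IE(X)=\iint\frac{f(x,y)^2}{g(y)}\,dx\,dy-\int f_X(x)^2dx. \tag{1}$$
The discrete version goes back to [1]. Caţaron, Andonie and Chueh [7] estimate (1) by the $k$-th nearest neighbor (kNN) method and compare $o(X,Y)$ with $o(Y,X)$ to decide which variable depends more on the other. The difficulty in (1) is the division by an unknown density that may be small. Earlier work treats such difficulties in two ways.

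**Approach I: regular functionals.** For an $s$-smooth density in dimension $d$, the information energy itself has minimax rate $n^{-1/2}+n^{-4s/(4s+d)}$ [4], [6], [15]. Root-$n$ estimators of conditional functionals are known when the densities are bounded away from zero [8], [13]. Berrett and Samworth [3] allow small densities in two-sample functionals, under conditions on the size of the derivatives relative to the density. Dette and Han [9] estimate nonsymmetric dependence measures efficiently, given sufficiently accurate estimates of the conditional distribution.

**Approach II: smoothness alone.** Han, Jiao, Weissman and Wu [10] found the minimax rate for Shannon entropy over $L_r$-Lipschitz balls, for $2\le r<\infty$ and $s\le2$, with no lower bound on the density. For Hölder balls they proved the lower bound $n^{-s/(s+d)}(\ln n)^{-(s+2d)/(s+d)}$. Jiao, Gao and Han [12] showed that a kNN estimator matches it up to logarithms, again for $s\le2$. Both upper bounds use nonnegative kernels, which cannot exploit higher smoothness.

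**Contributions.** We follow the second approach and obtain the minimax rate for (1), up to constants, for every smoothness and all dimensions. The observations are independent and lie in a cube, and the Hölder ball is large enough to contain densities that vanish. The rate is $n^{-1/2}+\varepsilon_n$, where
$$\varepsilon_n=\varepsilon_n(\alpha,\beta)=\left(n^{-\frac{\beta}{\beta+q}}(\ln n)^{-\frac{\beta+2q}{\beta+q}}\right)^{\frac{\alpha}{\alpha+p}}. \tag{2}$$
To our knowledge, not even the exponent of $n$ was known. It is the *product* of one exponent for $X$ and one for $Y$, so it is not determined by the total dimension. The hardest densities consist of a narrow ridge in $x$ and a faint background that fluctuates in $y$. The ridge dominates the numerator of (1), while the background changes the denominator.

The parametric rate requires $\alpha>p$ however smooth $f$ is in $y$. For scalar variables with common smoothness, the threshold is $1+\sqrt2$, beyond the range of nonnegative kernels. We reach it with signed kernels fitted to a data-driven upper envelope of $g$.

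Section 2 reviews the kNN method and specifies the model. Section 3 constructs the estimator, and Section 4 proves that its rate is optimal. Section 5 treats confidence intervals, unknown smoothness, mutual information and unbounded variables. Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Background

### 2.1 kNN estimation of the IE and the $o(X,Y)$ measure

The estimate of $IE(X)$ in [7] averages $k/(nV_pR_i^p)$ over the sample, where $R_i$ is the distance from $X_i$ to its $k$-th neighbor and $V_p$ is the volume of the unit ball. For bounded densities and fixed $k\ge2$, asymptotic unbiasedness requires $k-1$ in place of $k$ in the numerator [16]. An estimate of $o(X,Y)$ is also proposed in [7], without an error bound, and the lack of a rule for choosing $k$ is noted there. Our proofs do not use these results. Our lower bounds apply to all estimators, including randomized ones.

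### 2.2 The model

Let $\mathcal X=[0,1]^p$ and $\mathcal Y=[0,1]^q$. For $s>0$, let $s^\circ$ be the largest integer smaller than $s$. The norm $\|v\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $s^\circ$ and the $(s-s^\circ)$-Hölder constants of those of order $s^\circ$. Distances are taken in the maximum norm.

The class $\mathcal F=\mathcal F(\alpha,\beta,H)$ consists of the probability densities on $\mathcal X\times\mathcal Y$ with
$$\sup_y\|f(\cdot,y)\|_{C^\alpha}\le H,\qquad \sup_x\|f(x,\cdot)\|_{C^\beta}\le H .$$
We observe independent pairs $(X_i,Y_i)$, $i\le n$, with density $f\in\mathcal F$. Write $T=IE(X|Y)$ and $o=o(f)=o(X,Y)$, with $0/0=0$. Then $0\le o\le T\le H$. The symbol $\mathbb P$ denotes integration against $f$, and $\mathbb P_n$ denotes the sample average.

Constants $c,C,C_0,C_1,\dots$ depend only on $\alpha,\beta,p,q,H$, and $n$ exceeds a threshold depending on the same quantities. Put
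$$\theta=\frac{\alpha}{\alpha+p},\quad h=\Big\lceil (n/\ln n)^{\frac1{\beta+q}}\Big\rceil^{-1},\quad a=h^\beta,\quad \tau=ah^q,\quad r=\frac a{\ln^2n},\quad w=\Big\lceil r^{-\frac1{\alpha+p}}\Big\rceil^{-1}.$$
We partition $\mathcal Y$ into cubes $Q$ of side $h$, called *cells*.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathcal X)$. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less than $\alpha$ on the grid of side $w$. Denote its kernel by $\Pi(x,x')$, and set $D=\sup_x\Pi(x,x)\asymp w^{-p}$. Then
$$\tau\asymp\frac{\ln n}{n},\qquad D\asymp r^{\theta-1},\qquad w^\alpha\asymp Dr\asymp r^\theta\asymp\varepsilon_n. \tag{3}$$
Since $Da\asymp\varepsilon_n\ln^2n$ and $1/n\le Cah^q$, we also have
$$D^2a/n\le CD^2a^2h^{3q/4}\le Ch^{q/2}\varepsilon_n^2. \tag{4}$$

## 3 The $o(X,Y)$ estimator

### 3.1 Reduction to a quadratic remainder

Define
$$Z_i=\Pi(\cdot,X_i),\qquad F(y)=\Pi f(\cdot,y),\qquad \mu(y)=F(y)/g(y),\qquad T_D=\int g\|\mu\|^2 .$$
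Thus $\mu(y)=E[Z_1|Y_1=y]$, and both $\|Z_i\|^2$ and $\|\mu(y)\|^2$ are at most $D$. If $v$ assigns a function $v(y)$ on $\mathcal X$ to each $y$, write
$$\psi_v(x,y)=2v(y)(x)-\|v(y)\|^2 .$$
We write $\psi$ for the case $v(y)=f(\cdot|y)$.

**Lemma 1.** *For $f\in\mathcal F$, we have $0\le T-T_D\le C\varepsilon_n$ and $\mathbb P\psi_\mu^2\le C(1+D^2r)$. If $\theta\ge1/2$, then also $\mathbb P(\psi_\mu-\psi)^2\le CD^2r$.*

**Proof:** See the Appendix. □

For any $u$ with values in the range of $\Pi$, expanding the square gives
$$T_D=\mathbb P\psi_u+R,\qquad R=\int g\|\mu-u\|^2 . \tag{5}$$
One-step estimators, as in [9], estimate the first term and neglect $R$. We estimate both.

Assume $n$ is even, discarding a point if necessary, and divide the sample into halves $\mathcal A$ and $\mathcal B$. Put $N=\lceil\ln n\rceil$ and $m=\lfloor n/(16N)\rfloor$, so that $1/m\le C\tau$. From $\mathcal A$ take a block $\mathcal S_0$ of size $mN$, and further disjoint blocks $\mathcal S_1,\dots,\mathcal S_{2N}$ with independent Poisson$(m)$ sizes.

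The data run out with probability at most $e^{-cn}$, and in that case the final estimate is zero. In the analysis we extend each half by independent fictitious observations, so that $\mathcal S_1,\dots,\mathcal S_{2N}$ are exactly independent Poisson processes.

### 3.2 An upper envelope for the marginal density

Consider a cell $Q$ with center $y_Q$. Let $\mathcal P_Q$ be the finite set of polynomials in $y-y_Q$ that have degree less than $\beta$, have coefficients in $a\mathbb Z\cap[-H-1,H+1]$, and are at least $a$ on $Q$. For $P,P'\in\mathcal P_Q$, put
$$\phi_{P,P'}=\frac{P-P'}{P+P'}\mathbf 1_Q,\qquad d^2(P,P')=\int_Q\frac{(P-P')^2}{P+P'} .$$
Following the idea of estimation by pairwise tests [5], we *accept* $P$ if
$$\Big|\frac1{mN}\sum_{i\in\mathcal S_0}\phi_{P,P'}(Y_i)-\int P\phi_{P,P'}\Big|\le\frac14d^2(P,P')+C_0\tau\quad\text{for all }P'\in\mathcal P_Q. \tag{6}$$
On $Q$, let $\gamma$ be the pointwise maximum of the accepted polynomials, or $1$ if there are none. In both cases $\gamma\ge a$.

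**Lemma 2.** *For a sufficiently large $C_0$, with probability at least $1-n^{-2}$,*
$$g\le\gamma\ \text{ on }\mathcal Y,\qquad \int_Q\frac{(\gamma-g)^2}{\gamma}\le C\tau\ \text{ for every cell }Q. \tag{7}$$

**Proof:** See the Appendix. □

### 3.3 Kernels fitted to the envelope

Let $J$ be an integer, to be fixed in Lemma 5. For $0\le j\le J$, divide each cell into subcubes of side $h_j=2^{-j}h$. On each subcube, take a basis $(e_l)$ of the polynomials of degree less than $\beta$ that is orthonormal for the measure $dy/\gamma(y)$. Set
$$K_j(y,y')=\sum_l\frac{e_l(y)e_l(y')}{\gamma(y')}$$
when $y,y'$ lie in the same subcube, and $K_j(y,y')=0$ otherwise. Integration against $K_j(y,\cdot)$ reproduces the value at $y$ of each such polynomial. Define
$$\kappa_j(y)=h_j^qK_j(y,y),\qquad \lambda=a\sum_{j=0}^J2^{-j\beta}\kappa_j,\qquad\Gamma=\gamma+\lambda .$$
The average of $\kappa_j$ over a subcube is the number of basis elements, whatever the shape of $\gamma$. Hence
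$$\int_Q\lambda\le C\tau. \tag{8}$$
For $1\le k\le2N$, let
$$\hat g_{j,k}(y)=\frac1m\sum_{i\in\mathcal S_k}K_j(y,Y_i),\qquad \hat F_{j,k}(y)=\frac1m\sum_{i\in\mathcal S_k}K_j(y,Y_i)Z_i .$$
Denote their means given $\gamma$ by $g_j(y)$ and $F_j(y)$.

**Lemma 3.** *Put $\rho=2^{-\beta/2}$ and $B=2^{(\beta+q)/2}$. Given an envelope satisfying (7), at every $y$,*
$$|g_j-g|+\|F_j-F\|\le C\rho^j\sqrt{\Gamma\lambda},$$
$$E(\hat g_{j,k}-g_j)^2+D^{-1}E\|\hat F_{j,k}-F_j\|^2\le CB^{2j}\Gamma\lambda .$$

**Proof:** See the Appendix. □

We next choose $u$ by the median selection rule described in [11]. On a cell $Q$, use the norm $\|G\|_Q^2=\int_Q\|G(y)\|^2dy/\Gamma(y)$. Among the candidates $\hat F_{0,k}$, $N<k\le2N$, let $\tilde F$ be the one about which the smallest radius suffices to enclose more than half of the candidates. Let $u(y)$ be the point nearest to $\tilde F(y)/\Gamma(y)$ in the ball $\{\|v\|^2\le D\}$.

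**Lemma 4.** *Given an envelope satisfying (7), with probability at least $1-n^{-2}$,*
$$\int_Q\Gamma\|\mu-u\|^2\le CD\tau\quad\text{for every cell }Q. \tag{9}$$

**Proof:** See the Appendix. □

The constants in (8) and in Lemmas 3 and 4 do not depend on $J$.

### 3.4 Estimation of the remainder

We replace the division by $g$ with a polynomial, in the tradition of [17], [21], [10]. Let $\mathsf T_L$ be the Chebyshev polynomial of degree $L$, and define $\Phi(t)=\sum_{k=2}^Lc_kt^{k-2}$ by
$$1-t\Phi(t)=\frac{1-\mathsf T_L(1-2t)}{2L^2t}. \tag{10}$$
This is possible because the right side is a polynomial equal to $1$ at $t=0$.

With $\hat g_{-1,k}=0$ and $\hat F_{-1,k}=0$, form the increments
$$\xi_{j,k}=\frac{\hat g_{j,k}-\hat g_{j-1,k}}{\Gamma},\qquad W_{j,k}=\hat F_{j,k}-\hat F_{j-1,k}-(\hat g_{j,k}-\hat g_{j-1,k})u .$$
For $2\le k\le L\le N$, set
$$\hat U_k=\frac1\Gamma\sum_{\substack{j_1,\dots,j_k\ge0\\ j_1+\dots+j_k\le J}}\langle W_{j_1,1},W_{j_2,2}\rangle\prod_{i=3}^k\xi_{j_i,i},\qquad \hat R=\sum_{k=2}^Lc_k\int_{\mathcal Y}\hat U_k .$$
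Restricting the *sum* of the resolution levels is Smolyak's device [20], and related truncations appear in [14], [19]. Here it allows a degree of order $\ln n$ while increasing the variance by only a small power of $n$.

**Lemma 5.** *There are constants $\delta\in(0,1]$ and $A\in\mathbb N$ such that the following holds for $L=\lfloor\delta\ln n\rfloor$ and $J=AL$. Given $\gamma$ and $u$ satisfying (7) and (9),*
$$|E\hat R-R|\le C\varepsilon_n,\qquad \operatorname{Var}\hat R\le Ch^{q/2}\varepsilon_n^2 .$$

**Proof:** See the Appendix. □

Let $\hat T_{\mathcal A}=\mathbb P_{\mathcal B}\psi_u+\hat R$, where $\mathbb P_{\mathcal B}$ is the average over $\mathcal B$. Define $\hat T_{\mathcal B}$ by exchanging the halves, and put
$$\hat I=\frac1{n(n-1)}\sum_{i\ne i'}\Pi(X_i,X_{i'}),\qquad \tilde o=\frac{\hat T_{\mathcal A}+\hat T_{\mathcal B}}2-\hat I .$$
The estimator $\hat o$ is $\tilde o$ truncated to $[-1,H+1]$.

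## 4 Asymptotic behavior of the estimator

**Theorem 6** (*Upper Bound*)**.** *For all $\alpha,\beta,H>0$ and $f\in\mathcal F(\alpha,\beta,H)$,*
$$E(\hat o-o)^2\le C(n^{-1}+\varepsilon_n^2).$$
*Moreover, for some constant $C_1$,*
$$\Pr\big(|\hat o-o|>C_1\varepsilon_n\big)\le \frac C{n\varepsilon_n^2}+Ch^{q/2}. \tag{11}$$

**Proof:** Condition on $\gamma,u$ satisfying (7) and (9), and write $E'$ for the conditional expectation. By (5),
$$\hat T_{\mathcal A}-T=(\mathbb P_{\mathcal B}-\mathbb P)\psi_\mu+(\mathbb P_{\mathcal B}-\mathbb P)(\psi_u-\psi_\mu)+(\hat R-E'\hat R)+(E'\hat R-R+T_D-T).$$
The last term is at most $C\varepsilon_n$ in absolute value, by Lemmas 1 and 5. For the second term,
$$|(\psi_u-\psi_\mu)(X_i,Y_i)|=|\langle u-\mu,\,2Z_i-u-\mu\rangle|\le4\sqrt D\,\|u-\mu\|,$$
with $u$ and $\mu$ evaluated at $Y_i$. Summing (9) over the cells gives $R\le CDa$, so
$$\mathbb P(\psi_u-\psi_\mu)^2\le CD^2a. \tag{12}$$
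By (4) and Lemma 5, the second and third terms have second moments at most $Ch^{q/2}\varepsilon_n^2$. The same bounds hold for $\hat T_{\mathcal B}$.

The Hoeffding decomposition of $\hat I$ is
$$\hat I-IE(X)=2(\mathbb P_n-\mathbb P)\Pi f_X-\|f_X-\Pi f_X\|^2+\zeta_0 .$$
Here $\|f_X-\Pi f_X\|_\infty\le Cw^\alpha\le C\varepsilon_n$, and
$$E\zeta_0^2\le Cn^{-2}E\,\Pi(X_1,X_2)^2\le CD/n^2\le CD^2a/n.$$

Let $\mathcal G$ be the event that neither half runs out and that (7) and (9) hold for both. Its probability is at least $1-Cn^{-2}$. On $\mathcal G$ we have shown that
$$\tilde o-o=(\mathbb P_n-\mathbb P)(\psi_\mu-2\Pi f_X)+\zeta_1+\zeta_2, \tag{13}$$
with $|\zeta_1|\le C\varepsilon_n$ and $E[\zeta_2^2\mathbf 1_{\mathcal G}]\le Ch^{q/2}\varepsilon_n^2$. By Lemma 1 and (4), the first term has variance at most $C/n+Ch^{q/2}\varepsilon_n^2$.

Truncation does not increase the error, and it bounds the error by $H+1$ outside $\mathcal G$. This proves the risk bound. Chebyshev's inequality applied to (13) gives (11). □

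We now show that no estimator has a better rate. The method of matching moments is due to [17]; see also [21], [10]. The product exponent comes from the family (14) to which we apply it.

Fix a $C^\infty$ function $\chi:\mathbb R^q\to[0,1]$ that is positive on $(0,1)^q$ and zero elsewhere.

**Lemma 7.** *There is $C_2\ge1$ with the following property. For an integer $\ell\ge1$, put*
$$\Psi(t)=\int_{[0,1]^q}\frac{dy}{1+C_2\ell^2t\chi(y)},\qquad G(t)=\Psi(t)+\Psi(2-t).$$
*Then there are probability measures $\nu_0,\nu_1$ on $[0,1]$ whose moments agree up to order $\ell$ and which satisfy $\int G\,d\nu_1-\int G\,d\nu_0\ge1/4$.*

**Proof:** See the Appendix. □

**Theorem 8** (*Lower Bound*)**.** *There is $H_0=H_0(\alpha,\beta,p,q)$ such that, for $H\ge H_0$ and all large $n$, every estimator $\check o$ satisfies*
$$\sup_{f\in\mathcal F}\Pr\big(|\check o-o|\ge c(n^{-1/2}+\varepsilon_n)\big)\ge\frac14 .$$

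**Proof:** Fix a $C^\infty$ density $\phi$ with compact support in $(0,1)^p$, and a $C^\infty$ density $g_*$ with compact support in $(1/2,1)\times(0,1)^{q-1}$. Choose $M\ge h^{-q}/5$ disjoint pairs of cells $Q_i,Q_i'$ on which the first coordinate is at most $1/2$. Let $\chi_i,\chi_i'$ be the copies of $\chi$ rescaled to these cells. Put
$$\ell=\lceil30\ln n\rceil,\qquad b=\frac a{C_2\ell^2},\qquad\omega=b^{1/(\alpha+p)} .$$
For $t\in[0,1]^M$, define
$$f_t(x,y)=\omega^\alpha\phi(x/\omega)+z_t(y),\qquad z_t=c_*g_*+a\sum_{i=1}^M\big(t_i\chi_i+(2-t_i)\chi_i'\big). \tag{14}$$
The first summand has mass $b$. The choice $c_*=1-b-2M\tau\int\chi\in(0,1)$ therefore makes every $f_t$ a density.

The ridge has width $\omega$ and height of order $\omega^\alpha$. The disjoint bumps have width $h$ and height at most $2h^\beta$. By scaling, $f_t\in\mathcal F(\alpha,\beta,H_0)$ for a fixed $H_0$.

*Separation.* The marginal of $X$ does not depend on $t$. The marginal of $Y$ is $g=b+z_t$, and
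$$\int f_t(x,y)^2dx=g(y)^2+b\Lambda,\qquad \Lambda=\omega^\alpha\|\phi\|^2-b\asymp\varepsilon_n .$$
Thus $T=1+\Lambda\int b/g$, which gives
$$o(f_t)=\text{const}+\Lambda h^q\sum_{i=1}^MG(t_i).$$
Under the priors $\nu_0^{\otimes M}$ and $\nu_1^{\otimes M}$, the means of $o(f_t)$ differ by at least $\Lambda/20$. The variances are at most $C\Lambda^2h^q$. Under either prior, $o(f_t)$ is therefore within $\Lambda/80$ of its mean with probability tending to one.

*Indistinguishability.* Let $\mathcal E$ be the event that each $Q_i\cup Q_i'$ contains at most $\ell$ of $Y_1,\dots,Y_n$. Each pair has mass at most $4\tau$, and $n\tau\le\ln n$. For every $t$,
$$\Pr(\mathcal E^c)\le M(4en\tau/\ell)^\ell\le ne^{-\ell}\to0 .$$
On $\mathcal E$, the likelihood $\prod_kf_t(X_k,Y_k)$ is a polynomial of degree at most $\ell$ in each $t_i$. The two mixture densities coincide there, so their total variation distance tends to zero.

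Consider the test that selects the prior mean nearest to $\check o$. It is correct whenever $o(f_t)$ is within $\Lambda/80$ of its mean and $|\check o-o(f_t)|<\Lambda/80$. But the sum of its two error probabilities is at least one minus the total variation distance. Hence, for large $n$, some $t$ has $\Pr(|\check o-o(f_t)|\ge\Lambda/80)\ge1/4$.

*The parametric term.* The density $1+t\cos(2\pi x_1)\cos(2\pi y_1)$ has $o=t^2/4$ and belongs to $\mathcal F$ after enlarging $H_0$. Take $t=1/4$ and $t=1/4+n^{-1/2}$. The values of $o$ differ by at least $n^{-1/2}/8$. The Kullback–Leibler divergence between the sample laws is at most $1/3$, so their total variation distance is below $1/2$. The same testing argument gives an error of at least $n^{-1/2}/16$ with probability at least $1/4$. □

Together, the two bounds give the main result.

**Theorem 9** (*Minimax Rate*)**.** *For all $\alpha,\beta>0$, $p,q\ge1$ and $H\ge H_0$,*
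$$\inf_{\check o}\sup_{f\in\mathcal F(\alpha,\beta,H)}\big(E(\check o-o(X,Y))^2\big)^{1/2}\asymp n^{-1/2}+\left(n^{-\frac{\beta}{\beta+q}}(\ln n)^{-\frac{\beta+2q}{\beta+q}}\right)^{\frac{\alpha}{\alpha+p}} .$$
*This has the order $n^{-1/2}$ if and only if*
$$(1+p/\alpha)(1+q/\beta)\le2. \tag{15}$$
*For $\alpha=\beta=s$, the same rate holds on the ordinary ball $\{\|f\|_{C^s}\le H\}$ and on its periodic version, and (15) reads*
$$s\ge\tfrac12\Big(p+q+\sqrt{(p+q)^2+4pq}\Big).$$

**Proof:** The rate follows from Theorems 6 and 8, and (15) follows from (2). Both of the other balls are contained in $\mathcal F(s,s,H)$. For a large enough $H_0$, both contain all the densities used in Theorem 8. □

## 5 Applications

### 5.1 Confidence intervals and the direction of dependence

Define the centered function
$$\varphi(x,y)=2f(x|y)-\int f(x'|y)^2dx'-2f_X(x)-T+2IE(X).$$
For each observation, compute $\psi_u(X_i,Y_i)-2\bar Z(X_i)$, where $u$ and the average $\bar Z$ of the $Z_k$ come from the other half of the sample. Subtract the mean of these $n$ numbers, and call the results $\hat\varphi_i$.

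**Theorem 10** (*Asymptotic Normality*)**.** *Suppose that (15) holds, possibly with equality, and let $f\in\mathcal F$. Then $\mathbb P\varphi^2<\infty$ and, in probability,*
$$\sqrt n\,(\hat o-o-\mathbb P_n\varphi)\to0,\qquad\frac1n\sum_i\big(\hat\varphi_i-\varphi(X_i,Y_i)\big)^2\to0 .$$
*In particular, $\sqrt n(\hat o-o)$ converges in law to $\mathcal N(0,\mathbb P\varphi^2)$, and $n^{-1}\sum_i\hat\varphi_i^2$ estimates this variance consistently.*

**Proof:** Condition (15) gives $\sqrt n\,\varepsilon_n\to0$; at equality this is due to the logarithm in (2). It also gives $\theta>1/2$, so $D^2r\le D^2a\asymp r^{2\theta-1}\ln^2n\to0$. By Lemma 1, $\psi_\mu-2\Pi f_X\to\psi-2f_X$ in $L^2(\mathbb P)$, and $\varphi$ is this limit after centering. The first claim follows from (13), since the truncation is inactive with probability tending to one.

For the second claim, (12) and Lemma 1 give $\mathbb P(\psi_u-\psi)^2\to0$ in probability. Also $E\,\mathbb P(\bar Z-f_X)^2\le C(D/n+\varepsilon_n^2)\to0$. Apply Markov's inequality to each half, conditionally on the other. Finally, $\mathbb P_n\varphi\to0$ accounts for the centering. □

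Condition (15) is symmetric in the two variables, so the theorem applies to $o(Y,X)$ as well, with corresponding quantities $\varphi'$ and $\hat\varphi_i'$. Let $z$ be the two-sided normal critical value for a given level. If $\mathbb P(\varphi-\varphi')^2>0$, then
$$\hat o(X,Y)-\hat o(Y,X)\ \pm\ \frac zn\Big(\sum_i(\hat\varphi_i-\hat\varphi_i')^2\Big)^{1/2}$$
is an asymptotically valid confidence interval for $o(X,Y)-o(Y,X)$. This is the comparison made in [7]. Its meaning depends on the units chosen for the two variables.

### 5.2 Unknown smoothness

**Theorem 11** (*Adaptation*)**.** *Fix $0<s_-<s_+<\infty$ and $H$. There is an estimator $\hat o_{\rm ad}$, not depending on $s$, such that*
$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{s\in[s_-,s_+]}\sup_{f\in\mathcal F(s,s,H)}\Pr\Big(|\hat o_{\rm ad}-o|>t\big(n^{-1/2}+\varepsilon_n(s,s)\big)\Big)=0 .$$

**Proof:** We use Lepski's method of intersecting intervals. Decrease $s_-$, if necessary, so that (15) fails there. For $s'\le s$, we have $\mathcal F(s,s,H)\subset\mathcal F(s',s',(p+q)H)$.

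The constants in Lemmas 1–5 and Theorem 6 can be taken uniform over $s\in[s_-,s_+]$. Indeed, $s$ enters them only through the polynomial degrees, the rounding of $h$ and $w$, the numbers $B$, $\rho^{-1}$ and $(1-\sqrt\rho)^{-1}$, and an exponent $c>0$ with $h^q\le n^{-c}$.

Let $s_k=s_-+k/\ln n\le s_+$ and $\varepsilon^{(k)}=\varepsilon_n(s_k,s_k)$. By (2), the derivative of $-\ln\varepsilon_n(s,s)$ in $s$ lies between two positive multiples of $\ln n$. The ratios $\varepsilon^{(k+1)}/\varepsilon^{(k)}$ therefore stay in a compact subinterval of $(0,1)$.

Let $I_k$ be the closed interval of radius $C_1\varepsilon^{(k)}$ around the estimate built for $\mathcal F(s_k,s_k,(p+q)H)$. Take $\hat o_{\rm ad}$ to be the midpoint of the last nonempty intersection $I_0\cap\dots\cap I_k$.

Fix $t\ge1$. For large $n$, there is a largest $k^*$ with $s_{k^*}\le s$ and $\varepsilon^{(k^*)}\ge tn^{-1/2}$. It satisfies $\varepsilon^{(k^*)}\le C(\varepsilon_n(s,s)+tn^{-1/2})$. Summing (11) over $k\le k^*$ shows that $I_0,\dots,I_{k^*}$ all contain $o$, except with probability $C/t^2+Cn^{-c}\ln n$. On that event $\hat o_{\rm ad}\in I_{k^*}$, so its error is at most $2C_1\varepsilon^{(k^*)}$. □

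### 5.3 Comparison with mutual information

On a periodic Hölder ball in dimension $d$ with $0<s\le2$, the fixed-$k$ kNN entropy estimator has root mean squared error $O(n^{-s/(s+d)}\ln n+n^{-1/2})$ [12, Theorem 1]. Applied to $f$ and its marginals, it estimates the mutual information with error $O(n^{-s/(s+p+q)}\ln n)$. Since
$$\frac{s^2}{(s+p)(s+q)}<\frac s{s+p+q},$$
Theorem 9 shows that, on large balls of this kind, $o(X,Y)$ is harder to estimate by a power of $n$. For scalar variables and $s=2$, mutual information can be estimated to within $n^{-1/2}\ln n$, while the best possible error for $o(X,Y)$ has the order $n^{-4/9}(\ln n)^{-8/9}$.

### 5.4 Unbounded variables

Some restriction on the range or the tails of $X$ is necessary.

**Proposition 12.** *Replace $\mathcal X$ by $\mathbb R^p$ in the definition of $\mathcal F$. For all $\alpha,\beta>0$ and sufficiently large $H$, the minimax root mean squared error is bounded below by a positive constant, for every $n$.*

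**Proof:** Fix $n$, and now let $h$ be the reciprocal of an arbitrarily large integer. Take a nonzero $C^\infty$ function $\eta$ with compact support in $(0,1)^q$, with $|\eta|\le1$ and $\int\eta=0$. Let $\eta_i$ be its copies on the cells. With $\phi$ as in (14) and $v=h^{-\beta/p}$, set
$$f_t(x,y)=\tfrac12\phi(x)+\tfrac12v^{-p}\phi(-x/v)\Big(1+\sum_it_i\eta_i(y)\Big),\qquad |t_i|\le1.$$
These densities have uniformly bounded Hölder norms and a common marginal of $X$. Moreover,
$$g=1+\tfrac12\sum_it_i\eta_i,\qquad T=\tfrac14\|\phi\|^2\int\frac1g+O(v^{-p}).$$
The integral $\int1/g=1+\int(g-1)^2/g$ equals $1$ at $t=0$. It is at least $1+\frac16\int\eta^2$ when all $t_i=\pm1$.

The mixture over independent uniform signs has the same likelihood as $t=0$ unless two observations share a cell. That event has probability at most $n^2h^q$. Let $h\to0$ and apply the testing argument of Theorem 8. □

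## 6 Conclusion

For independent observations from a sufficiently large Hölder ball on a cube, we have determined the minimax rate for the unilateral dependence measure, including its logarithmic factor. Condition (15) characterizes root-$n$ estimability, and it applies to both directions of dependence at once.

The estimator was designed to settle the rate, and its constants have not been optimized. The results do not cover serially dependent data, which the time series applications of [7] would require.

## Appendix

### Proof of Lemma 1

Fix $y$ with $g=g(y)>0$, and write $f_y=f(\cdot,y)$. Let $\Pi_v$ be the projection defined like $\Pi$ on a grid of side $v$. Its kernel is bounded by $Cv^{-p}$, vanishes between different cubes, and reproduces Taylor polynomials. Hence
$$\|f_y-\Pi_vf_y\|_\infty\le Cv^\alpha,\qquad\|\Pi_vf_y\|_\infty\le C\min(v^{-p}g,\|f_y\|_\infty).$$
Taking $1/v=\lceil(H/g)^{1/(\alpha+p)}\rceil$ gives the classical interpolation bound
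$$\|f_y\|_\infty\le Cg^\theta. \tag{16}$$

Since $\Pi$ is an orthogonal projection and $f_y\ge0$,
$$0\le\|f_y\|^2-\|\Pi f_y\|^2=\langle f_y-\Pi f_y,f_y\rangle\le Cw^\alpha g .$$
Dividing by $g$ and integrating proves the first claim.

By (3) and (16),
$$\|\mu\|^2=\langle\mu,f(\cdot|y)\rangle\le\|\mu\|_\infty\le C\min(D,g^{\theta-1})\le C\max(g,r)^{\theta-1}.$$
Therefore $\mathbb P\psi_\mu^2\le C\int\max(g,r)^{2\theta-1}\le C(1+r^{2\theta-1})$. The second claim follows because $r^{2\theta-1}\asymp D^2r$.

Finally, $\|f(\cdot|y)\|^2-\|\mu\|^2=\langle f(\cdot|y)-\mu,f(\cdot|y)\rangle$, so
$$|\psi_\mu-\psi|\le3\|\mu-f(\cdot|y)\|_\infty\le C\min(r,g)^\theta/g .$$
For $\theta\ge1/2$, this gives $\mathbb P(\psi_\mu-\psi)^2\le C\int\min(r,g)^{2\theta}/g\le Cr^{2\theta-1}$.

### Proof of Lemma 2

Integrate over $x$ the Taylor polynomial of $f(x,\cdot)$ at $y_Q$. The result has coefficients bounded by $H$ and is within $Ca$ of $g$ on $Q$. Round its coefficients to $a\mathbb Z$ and add a fixed integer multiple of $a$. For large $n$, this gives $P^*\in\mathcal P_Q$ with
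$$g+a\le P^*\le g+Ca\quad\text{on }Q .$$

For $P'\in\mathcal P_Q$, the function $\phi=\phi_{P^*,P'}$ satisfies
$$|\phi|\le1,\qquad\int g\phi^2\le d^2(P^*,P'),\qquad\Big|\int(P^*-g)\phi\Big|\le C\tau .$$
By Bernstein's inequality, with probability at least $1-2e^{-t}$, its average over $\mathcal S_0$ differs from $\int g\phi$ by at most
$$\sqrt{\frac{2t\,d^2(P^*,P')}{mN}}+\frac{Ct}{mN}\le\frac14d^2(P^*,P')+\frac{Ct}{mN}.$$
There are at most $n^C$ pairs $(Q,P')$. Take $t$ to be a large multiple of $\ln n$, and then take $C_0$ large. With probability at least $1-n^{-2}$, the polynomial $P^*$ is accepted in every cell. On this event $\gamma\ge P^*\ge g$.

If $P$ is also accepted, applying (6) to both polynomials gives
$$d^2(P,P^*)=\int(P-P^*)\phi_{P,P^*}\le\tfrac12d^2(P,P^*)+2C_0\tau .$$
Thus $d^2(P,P^*)\le4C_0\tau$.

To pass to the maximum, we use a basis of maximal determinant, as in [2]. Among the differences $P-P^*$ with $P$ accepted, choose a basis $P_1-P^*,\dots,P_k-P^*$ of their span with the largest absolute determinant. Here $k\le C$. By Cramer's rule, every such difference has coordinates in $[-1,1]$ in this basis. Hence
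$$0\le\gamma-P^*\le\sum_{i=1}^k|P_i-P^*| .$$
Since $\gamma\ge(P_i+P^*)/2$,
$$\int_Q\frac{(\gamma-P^*)^2}\gamma\le2k\sum_{i=1}^kd^2(P_i,P^*)\le C\tau .$$
Together with $(P^*-g)^2/\gamma\le Ca$, this proves (7).

### Proof of Lemma 3

Orthonormality gives
$$\int K_j(y,y')^2\gamma(y')\,dy'=\sum_le_l(y)^2=\gamma(y)\kappa_j(y)h_j^{-q}. \tag{17}$$
Since $\gamma\ge a$, the Cauchy–Schwarz inequality yields $\big(\int|K_j(y,y')|dy'\big)^2\le\gamma(y)\kappa_j(y)/a$.

The kernel reproduces the Taylor polynomial of $f(x,\cdot)$ at $y$. Using $a\kappa_j\le2^{j\beta}\lambda$, we obtain for every $x$
$$\Big|\int K_j(y,y')f(x,y')dy'-f(x,y)\Big|^2\le Ch_j^{2\beta}\frac{\gamma\kappa_j}a=C2^{-2j\beta}\gamma a\kappa_j\le C2^{-j\beta}\Gamma\lambda .$$
Integrating the difference over $x$ gives the bound on $g_j-g$. Applying the contraction $\Pi$ to it gives the bound on $F_j-F$.

By the variance formula for Poisson sums, $g\le\gamma$ and (17),
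$$E(\hat g_{j,k}-g_j)^2=\frac1m\int K_j(y,y')^2g(y')dy'\le C\tau\gamma\kappa_jh_j^{-q}\le C2^{j(q+\beta)}\Gamma\lambda .$$
For $\hat F_{j,k}$, the same computation has the additional factor $\|Z_i\|^2\le D$.

### Proof of Lemma 4

By Lemma 3 and (8), $E\|\hat F_{0,k}-F\|_Q^2\le CD\tau$. Markov's inequality gives a radius $\varrho\le C\sqrt{D\tau}$ such that each candidate is farther than $\varrho$ from $F$ with probability at most $e^{-6}/4$.

The candidates are independent given $\gamma$. At least half of them are that far with probability at most $2^N(e^{-6}/4)^{N/2}\le n^{-3}$. There are at most $n$ cells. So, with probability at least $1-n^{-2}$, a strict majority lies within $\varrho$ of $F$ in every cell.

On this event, the ball selected about $\tilde F$ has radius at most $2\varrho$ and contains a member of that majority. Thus $\|\tilde F-F\|_Q\le3\varrho$. Since $\|\mu\|^2\le D$, projection onto the ball does not increase the distance to $\mu$, and
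$$\Gamma\|\mu-u\|^2\le\frac{\|\Gamma\mu-\tilde F\|^2}{\Gamma}\le\frac{2\|F-\tilde F\|^2}\Gamma+\frac{2D(\Gamma-g)^2}\Gamma .$$
Finally, $(\Gamma-g)^2/\Gamma\le2(\gamma-g)^2/\gamma+2\lambda$. Integrate over $Q$ and use (7) and (8).

### Proof of Lemma 5

Put
$$V=F-gu=g(\mu-u),\qquad S=\Gamma\|\mu-u\|^2+D\lambda,\qquad U_k=\frac{\|V\|^2}{\Gamma}\Big(\frac g\Gamma\Big)^{k-2}.$$
By (8) and (9), $\int_QS\le CD\tau$ for every cell, so $\int S\le CDa$.

*Polynomial approximation.* By (10), $0\le t(1-t\Phi(t))\le L^{-2}$ on $[0,1]$. The coefficients of $\mathsf T_L(1-2t)$ alternate in sign, so $\sum_k|c_k|\le\mathsf T_L(3)\le6^L$. With $t=g/\Gamma\in[0,1]$,
$$\Big|R-\sum_kc_k\int U_k\Big|=\int\Gamma\|\mu-u\|^2\,t\big(1-t\Phi(t)\big)\le\frac{CDa}{L^2}. \tag{18}$$

*Bounds on the increments.* For $j\le J$, let $\bar W_j$ and $\bar\xi_j$ be the means of $W_{j,k}$ and $\xi_{j,k}$. Complete the telescoping sums by setting
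$$\bar W_{J+1}=V-\sum_{j\le J}\bar W_j,\qquad\bar\xi_{J+1}=\frac g\Gamma-\sum_{j\le J}\bar\xi_j .$$
We have $g,\lambda\le\Gamma$, $\|u\|^2\le D$ and $\|V\|^2+D\Gamma\lambda\le\Gamma S$. Lemma 3 therefore gives a constant $C_3\ge1$, independent of $L$ and $J$, such that
$$\|\bar W_j\|\le C_3\rho^j\sqrt{\Gamma S},\qquad|\bar\xi_j|\le C_3\rho^j\qquad(j\le J+1),$$
$$E\|W_{j,k}\|^2\le C_3^2B^{2j}\Gamma S,\qquad E\xi_{j,k}^2\le C_3^2B^{2j}\qquad(j\le J).$$

*Bias.* By multilinearity, $U_k$ is the sum of $\Gamma^{-1}\langle\bar W_{j_1},\bar W_{j_2}\rangle\prod_{i=3}^k\bar\xi_{j_i}$ over $\{0,\dots,J+1\}^k$. By independence of the blocks, $E\hat U_k$ is the part of this sum with $j_1+\dots+j_k\le J$. Consequently,
$$|E\hat U_k-U_k|\le SC_3^k\sum_{j_1+\dots+j_k>J}\rho^{j_1+\dots+j_k}\le S\rho^{J/2}\Big(\frac{C_3}{1-\sqrt\rho}\Big)^k .$$
Choose $A$ so that $6C_3\rho^{A/2}/(1-\sqrt\rho)\le1/2$. With $J=AL$, this bound and (18) give
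$$|E\hat R-R|\le CDa\,(L^{-2}+2^{-L}). \tag{19}$$

*Variance.* The sum defining $\hat U_k$ has $\binom{J+k}k\le2^{J+k}$ terms. By independence, each term, including the factor $1/\Gamma$, has root mean square at most $SC_3^kB^J$. Thus $\sum_kc_k\hat U_k(y)$ has root mean square at most $C_4^LS(y)$, where $C_4=12C_3(2B)^A$.

For $y\in Q$, this statistic uses only observations with $Y_i\in Q$. The blocks are Poisson processes, so different cells contribute independently. Minkowski's inequality gives
$$\operatorname{Var}\hat R\le\sum_Q\Big(C_4^L\int_QS\Big)^2\le CC_4^{2L}D^2a^2h^q .$$
Choose $\delta\le1$ so small that $C_4^{2L}\le h^{-q/4}$ for all large $n$. The variance bound now follows from (4). Since $L\asymp\ln n$, the right side of (19) is at most $CDr\le C\varepsilon_n$.
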